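# On the Approximability of Restoring Feasibility to Linear Systems with Two ±1 Coefficients per Relation

Claude

*Autonomous unpublished manuscript*

**Abstract**

MIN ULR asks for the fewest relations whose removal makes a linear system feasible. We study the case in which each relation has at most two nonzero coefficients, both in $\{-1,1\}$. For systems with $m$ variables and relations in total, and integer right hand sides bounded by $W$, we give a randomized polynomial time algorithm with performance ratio
$$2^{O(\sqrt{\log m\log\log m})}\cdot\log W .$$
The relations $=$, $\ge$ and $>$ may be mixed, weighted or mandatory. For polynomially bounded $W$ the ratio lies below the factor $2^{\log^{1-\varepsilon}m}$, $\varepsilon<1/2$, which is quasi-NP-hard to achieve with three variables per relation. As special cases we obtain randomized $n^{o(1)}$-approximations for minimum length-bounded cut with unit lengths, where the best published ratio we know of is $O(n^{2/3})$, and for depth reduction in acyclic digraphs. The main tool is a recursive rounding of a linear program that describes the joint distribution of every three variables.

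**Keywords:** Infeasible linear systems, difference constraints, approximation algorithms, negative cycles, length-bounded cuts, project scheduling.

## 1 Introduction

Given an infeasible system of $p$ linear relations in $n$ real variables, the problem MIN ULR is to find a point that violates as few of them as possible. Amaldi and Kann [1] examined how its approximability depends on the relational operators, the coefficients, and the presence of weights and mandatory relations. They noted that Helly's theorem yields the ratio $n+1$, and proved that no constant ratio is possible unless P=NP, even with coefficients in $\{-1,0,1\}$. Arora, Babai, Stern and Sweedyk [2] excluded the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial time algorithms.

These bounds leave open whether the simplest systems met in practice can be repaired well. Schedules, timing specifications and temporal databases consist of *difference constraints* $x_j-x_i\le b$. We treat the slightly larger class of relations
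$$a\,x_i+a'x_j\ \ \mathcal R\ \ b,\qquad a,a'\in\{-1,0,1\},\quad b\in\mathbb Z,\quad \mathcal R\in\{=,\ge,>\}.$$
Each relation either has a positive rational cost or is mandatory, and the mandatory ones are assumed to be jointly feasible. We write MIN ULR$_2$ for the problem of satisfying the mandatory relations while minimizing the cost of the violated ones.

When all relations read $x_j-x_i\le-1$, this is the feedback arc set problem. It can be approximated within $O(\log n\log\log n)$ [17, 8], and a recent preprint shows that every constant ratio is NP-hard [15]. Much less is known when right hand sides of both signs occur. The parameterized complexity of that case is studied in [4].

Already one negative right hand side gives the *length-bounded cut* problem, in which all $s$–$t$ paths of length at most $L$ must be destroyed. For unit lengths, Baier et al. [3] obtained the ratio $O(n^{2/3})$ and showed that the natural linear program has a gap of the same order. Chlamtáč and Kolman [6] improved the constant in the ratio $O(L)$. Lee [11] excluded constant ratios under the unique games conjecture. For depth reduction and for scheduling with a deadline, the published ratios are linear in the depth [19, 7].

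We prove the following. Logarithms are to base 2, $m=\max\{4,n+p\}$, and $W\ge2$ bounds the absolute values of the right hand sides.

**Theorem 1** *There is a randomized algorithm for* MIN ULR$_2$ *whose expected running time is polynomial in the input length. Its output satisfies all mandatory relations, and the expected cost of the violated relations is at most*
$$2^{O(\sqrt{\log m\log\log m})}\cdot\log W\cdot opt .$$

Truncating and repeating runs gives worst case polynomial time and the same ratio with high probability. The ratio is $m^{o(1)}$ whenever the right hand sides have $m^{o(1)}$ bits.

The proof uses several known ideas. The relaxation is of Sherali–Adams type [18]. The random shifts in section 3 come from Linial and Saks [13] and Miller, Peng and Xu [14]. Section 4 uses region growing [12, 17] and Goldberg's scaling [9]. Its recursion is modelled on the shortest path algorithm of Bernstein, Nanongkai and Wulff-Nilsen [5], with overlapping pieces as in the path covers of Haeupler, Jiang and Saranurak [10]. The new ingredient is theorem 4, which rounds the relaxation by recursing over a two-parameter family of distances.

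Section 2 reduces the problem to one about negative cycles and introduces these distances. Section 3 contains the rounding theorem, and section 4 proves theorem 1. Three special cases are treated in section 5, and section 6 explains why the result does not extend to three variables per relation. Section 7 gives a summary and some open questions.

## 2 Negative cycles and local distributions

**Definition 1** An instance of MIN NCD (negative cycle deletion) is a directed multigraph $G=(V,E)$ with integer weights $w_e$, in which each arc has a positive cost $c_e$ or is mandatory. One seeks a cheapest set $F$ of nonmandatory arcs such that $G-F$ has no cycle of negative weight.

A *potential* is a function $\pi$ with $\pi(v)-\pi(u)\le w_e$ for each arc $e=(u,v)$. One exists if and only if there is no negative cycle. In that case the least weight of a walk ending in $v$, the empty walk included, defines the *canonical* potential.

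**Proposition 2** *A ratio $\alpha$ for* MIN NCD *on graphs with $2n+1$ vertices, at most $4p$ arcs and weights of absolute value $O(nW)$ yields the ratio $4\alpha$ for* MIN ULR$_2$.

PROOF The vertices are the $n'=2n+1$ terms $0,\pm x_1,\dots,\pm x_n$. Split each equation into two inequalities, and write each inequality as $u-v\ge b$ or $u-v>b$ with terms $u,v$. Represent it by the arcs $(u,v)$ and $(-v,-u)$. Their weight is $-n'b$ in the nonstrict case and $-n'b-1$ in the strict case. They inherit the cost or mandatory status of the relation.

Given $\mathbf x$, delete the arcs of the violated relations, at most four per relation. Around a remaining simple cycle the numbers $-b$ add up to a nonnegative integer, and to a positive one if a strict inequality occurs. The cycle has at most $n'$ arcs, so its weight is nonnegative.

Conversely, let $\pi$ be a potential of $G-F$ and put $x_i=(\pi(x_i)-\pi(-x_i))/(2n')$. If both arcs of an inequality survive, adding their potential inequalities shows that $\mathbf x$ satisfies it. □

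**Definition 2** A *local distribution* $x$ on $V$ specifies, for every $S\subseteq V$ with $|S|\le3$, a finitely supported distribution of a rational vector $(x_v)_{v\in S}$. These distributions have rational probabilities, are given explicitly, and agree under taking marginals.

No joint distribution on all of $V$ is assumed. Duplicating a variable, or adding a constant to it, produces another local distribution.

**Definition 3** For $J>0$ and $0<s\le1$ put
$$d_{J,s}(u,v)=\int_0^J\min\{s,\ \Pr[x_v-x_u>t]\}\,dt .$$
A function $g:V\to\mathbb Q$ is *$(J,s)$-Lipschitz* if $g(v)-g(u)\le d_{J,s}(u,v)$ for all $u,v$.

Thus $d_{J,s}(u,v)$ is the area under the tail of $x_v-x_u$ inside a box with sides $J$ and $s$. It need not be symmetric. Writing $z_+=\max\{z,0\}$, we have $d_{J,1}(u,v)=\mathrm E\min\{(x_v-x_u)_+,J\}$.

**Lemma 3** *The distances have the following properties.*

*i) $d_{J,s}(v,v)=0$, $d_{J,s}\le Js$, and $d_{J,s}$ satisfies the triangle inequality.*

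*ii) If $\ell\ge0$ and $\Pr[x_v-x_u>\ell]\le y$, then $d_{J,s}(u,v)\le s\ell+Jy$.*

*iii) Let $J_j=2^{-j}J$ and $s_j=2^{j-k}s$ for $0\le j\le k$, and let $a=2^{-k}Js$. Then*
$$\sum_{j=0}^k d_{J_j,s_j}(u,v)\ \ge\ \min\{d_{J,s}(u,v),\ a/2\}.$$

PROOF Only the triangle inequality and iii) need an argument. Put $z_{uv}=\min\{(x_v-x_u)_+,J\}$. As in the usual formula for conditional value at risk [16],
$$d_{J,s}(u,v)=\min_{\tau\ge0}\ \bigl(s\tau+\mathrm E(z_{uv}-\tau)_+\bigr).$$
Indeed, the expression on the right integrates $s$ up to $\tau$ and the tail of $z_{uv}$ beyond $\tau$, and it is smallest where the tail crosses $s$. In the distribution of the triple $u,v,v'$ we have $z_{uv'}\le z_{uv}+z_{vv'}$. Adding the two optimal values of $\tau$ proves the triangle inequality.

For iii), let $\Omega$ consist of the points $(t,q)\in(0,J]\times(0,s]$ with $q\le\Pr[x_v-x_u>t]$. Its area is $d_{J,s}(u,v)$. If the boxes $(0,J_j]\times(0,s_j]$ cover $\Omega$, we are done. Otherwise take an uncovered point $(t,q)\in\Omega$ and the largest $j$ with $t\le J_j$. Then $q>s_j$, so $j<k$ and $t>J_j/2$. Since $\Omega$ is closed downwards, it contains $(0,J_j/2]\times(0,s_j]$. Hence $d_{J_j,s_j}(u,v)\ge a/2$. □

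## 3 Rounding Lipschitz functions

Let $N$ exceed a sufficiently large absolute constant, and let $\lambda$ be the least power of two with $\lambda\ge\log N$. Put
$$k=\lceil\sqrt{\lambda\log\lambda}\,\rceil,\quad \rho=2^k,\quad \epsilon=\frac1{16\lambda^2},\quad K=\frac{24\lambda}{\epsilon},\quad T=\Bigl\lceil\frac{2\lambda}{k}\Bigr\rceil,\quad \Lambda=\rho K^T .$$
Then $k+1\le\lambda$, the number $\epsilon\rho$ is a positive integer, $\rho^T\ge N^2$, and
$$\Lambda=2^{O(\sqrt{\log N\log\log N})}.$$

**Definition 4** Given a local distribution on the vertices of a digraph, a vector $y$ is *admissible* for arc values $\ell_e$ if every arc $e=(u,v)$ satisfies
$$y_e\in\{0\}\cup[1/N,1]\qquad\text{and}\qquad\Pr[x_v-x_u>\ell_e]\le y_e .$$

A $(D,1)$-Lipschitz function may rise by $\ell_e+Dy_e$ along every arc. The next theorem concentrates the second term on a small random set of arcs, which can then be deleted.

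**Theorem 4** *Consider a digraph with at most $N$ vertices, a local distribution on them, lengths $\ell_e\ge0$ and an admissible $y$. Let $D>0$ be rational and let $g$ be $(D,1)$-Lipschitz. In expected time polynomial in $N$ and the input length, one can sample a function $\tilde g$ such that always $|\tilde g-g|\le D/\rho$, and for every arc $e=(u,v)$,*
$$\Pr\bigl[\tilde g(v)-\tilde g(u)>\Lambda(\ell_e+D/N)\bigr]\le\Lambda y_e .$$

PROOF Replace $\ell_e$ by $\ell_e+D/N$, so that $\ell_e\ge D/N$. We prove the following by induction on $t=0,\dots,T$.

*Claim.* Let $Js=\rho^{t-T}D$, let $\beta\in\{1,2,4,\dots,\rho\}$, and put $\beta'=\min\{\beta,\epsilon\rho\}$. Every $(J,s)$-Lipschitz function $g$ has a random approximation $\tilde g$ with
$$|\tilde g-g|\le\beta'Js/\rho\le\epsilon Js \tag{1}$$
and, for every arc $e=(u,v)$,
$$\Pr\bigl[\tilde g(v)-\tilde g(u)>K^t\beta s\,\ell_e\bigr]\le\frac{K^t\rho\,y_e}{\beta s}. \tag{2}$$

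The theorem is the case $t=T$, $J=D$, $s=\beta=1$. The parameter $\beta$ trades steepness against the probability of failure, and the recursion uses it to compensate for changes in $s$. Note that $\beta'\ge\epsilon\beta$.

*Base case.* For $t=0$ take $\tilde g=g$. If $y_e\ge s$, the right side of (2) is at least 1. If $y_e=0$, lemma 3 gives $g(v)-g(u)\le s\ell_e$. In the remaining case $s>1/N$. As $Js\le D/N^2$, we get $J\le\ell_e$, and again $g(v)-g(u)\le Js\le s\ell_e$.

*Construction for $t\ge1$.* Put $a=Js/\rho$, $\eta=\beta'a$ and $h=a/(8\lambda)$. Let $d_j=d_{J_j,s_j}$, $0\le j\le k$, be the distances of lemma 3 iii). Choose $\theta_0$ uniformly from $\{0,a,\dots,(\beta'-1)a\}$ and call the numbers in $\theta_0+\eta\mathbb Z$ *thresholds*. Each multiple of $a$ is a threshold with probability $1/\beta'$.

For each threshold $\theta$ we use fresh randomness to build $\psi_\theta:V\to[0,1]$ such that
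$$\psi_\theta(v)=0\ \text{ if } g(v)\le\theta,\qquad \psi_\theta(v)=1\ \text{ if } g(v)\ge\theta+a/2. \tag{3}$$
Let $X=\{r: g(r)\le\theta\}$. If $X$ is empty, take $\psi_\theta=1$. Otherwise draw independent integers $\xi_r\ge0$, $r\in X$, with $\Pr[\xi_r\ge i]=2^{-i}$, and condition on all of them being at most $\lambda$. The conditioning event has probability at least $1/2$. Put
$$\phi_r(v)=\sum_{j=0}^k d_j(r,v)-h\xi_r .$$

By the triangle inequality, $d_j(r,\cdot)$ is $(J_j,s_j)$-Lipschitz, and $J_js_j=a$. Apply the claim for $t-1$ to this function with $\beta_j=s/s_j$, independently of all other choices. The result $f_{r,j}$ differs from $d_j(r,\cdot)$ by at most $\epsilon a$. Since $\beta_js_j=s$, all values of $j$ give the same bound
$$\Pr\bigl[f_{r,j}(v)-f_{r,j}(u)>K^{t-1}s\ell_e\bigr]\le K^{t-1}\rho\,y_e/s. \tag{4}$$
The function $\tilde\phi_r=\sum_jf_{r,j}-h\xi_r$ differs from $\phi_r$ by at most $\lambda\epsilon a=h/2\le a/16$. Let $\psi_\theta(v)$ be the point of $[0,1]$ nearest to
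$$\frac4a\Bigl(\min_{r\in X}\tilde\phi_r(v)-\frac a{16}\Bigr).$$

If $v\in X$, then $\phi_v(v)\le0$, so $\psi_\theta(v)=0$. If $g(v)\ge\theta+a/2$, then $d_{J,s}(r,v)\ge a/2$ for all $r\in X$. Lemma 3 iii) then gives $\tilde\phi_r(v)\ge a/2-a/8-a/16=5a/16$, so $\psi_\theta(v)=1$. This proves (3).

Finally define $\tilde g(v)=\theta+\eta\psi_\theta(v)$, where $\theta$ is the threshold with $\theta<g(v)\le\theta+\eta$. Then (1) holds. By (3),
$$\tilde g(v)-\tilde g(u)=\eta\sum_\theta\bigl(\psi_\theta(v)-\psi_\theta(u)\bigr), \tag{5}$$
and a term can be positive only if $\theta$ lies in the open interval $I=(g(u)-a/2,\ g(v))$.

*Few centres matter at a vertex.* Fix a threshold. Call $r\in X$ *active at* $u$ if $\phi_r(u)\le\min_{r'}\phi_{r'}(u)+h$. Every minimizer of $\tilde\phi_r(u)$ is active at $u$.

Ignore the conditioning for a moment and fix all $\xi_{r'}$ with $r'\ne r$. Then $r$ is active exactly when $\xi_r\ge\tau$, for some $\tau$. It is the unique minimizer of $\phi_r(u)$ when $\xi_r\ge\tau+2$, which is at least a quarter as likely. Summing over $r$, the expected number of active elements is at most 4. With the conditioning it is at most 8.

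*Proof of (2).* Write $\ell=\ell_e$ and $y=y_e$. By lemma 3 ii), $g(v)-g(u)\le s\ell+Jy$. We distinguish three cases, using $J/a=\rho/s$.

1. Suppose $s\ell\ge a$. If $Jy>\eta$, then $\rho y/(\beta's)>1$, and the right side of (2) exceeds $K\epsilon\ge1$. Otherwise (1) gives $\tilde g(v)-\tilde g(u)\le3\eta+s\ell\le4\beta s\ell$.

2. Suppose $s\ell<a\le Jy$. Then $I$ contains at most $4Jy/a$ multiples of $a$. So (5) is positive with probability at most $4\rho y/(\beta's)\le K\rho y/(\beta s)$.

3. Suppose $s\ell<a$ and $Jy<a$. Then $I$ contains at most three multiples of $a$. Call a threshold *bad* if the event in (4) occurs for some $j$ and some $r$ active at $u$. Being active is independent of the functions $f_{r,j}$. Hence $I$ contains a bad threshold with probability at most
$$\frac3{\beta'}\cdot8\lambda\cdot\frac{K^{t-1}\rho y}{s}\le\frac{K^t\rho y}{\beta s}.$$
If $\theta$ is not bad, evaluating at $v$ the function $\tilde\phi_r$ that is smallest at $u$ gives $\psi_\theta(v)-\psi_\theta(u)\le4\lambda K^{t-1}s\ell/a$. So if $I$ contains no bad threshold, (5) is at most $12\lambda K^{t-1}\beta's\ell\le K^t\beta s\ell$.

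This proves the claim.

*Running time.* The full recursion tree is too large to build. We draw each random choice when it is first needed and store it. Evaluating $\tilde g(v)$ involves one threshold, and it needs $f_{r,j}(v)$ only for the $r$ that are active at $v$. These $r$ are found from the exact distances, without recursion. An evaluation therefore makes at most $8\lambda$ recursive evaluations in expectation. The expected total per vertex is at most $\sum_{i\le T}(8\lambda)^i\le(T+1)\Lambda$, and each does polynomial expected work of its own. □

By *cutting along* $g$ we mean sampling $\tilde g$ and deleting the arcs with $\tilde g(v)-\tilde g(u)>\Lambda(\ell_e+D/N)$. An arc with $y_e=0$ is never deleted.

## 4 Approximability of MIN NCD and MIN ULR$_2$

In this section $n=|V|$ and $m=|V|+|E|$. By adding isolated vertices we assume that $m$ exceeds a sufficiently large constant. We fix $N=m^3$. Then $\Lambda=m^{o(1)}$, while $\rho$ grows faster than any power of $\log m$.

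The first lemma deals with graphs that have no negative cycle but may have very negative paths.

**Lemma 5** *Let $G'$ have fewer than $m^2$ vertices, rational weights $\omega_e\ge-4$, and no negative cycle. Let $x$ be a local distribution on its vertices and one extra point $r$, and let $y$ be admissible for $\omega$. Suppose that $\Delta\ge1$ and $\Pr[|x_v-x_r|>\Delta]\le1/10$ for every vertex $v$. In expected polynomial time one can delete arcs, each with probability $O(\Lambda^2\log m)\,y_e$, so that every remaining walk has weight at least $-10\Delta$.*

PROOF Let $\pi$ be the canonical potential of the current graph, and let $D=-\min_v\pi(v)\le4m^2$. Stop if $D\le10\Delta$. Otherwise put
$$\ell_e=\omega_e+\pi(u)-\pi(v)\ge0,\qquad x'_v=x_v-\pi(v),\qquad x'_r=x_r .$$
With respect to $x'$, the vector $y$ is admissible for $\ell$. Cut along the $(D,1)$-Lipschitz function
$$g(v)=\mathrm E\min\{(x'_v-x'_r)_+,\ D\}.$$

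Let $\gamma=1/(10\Lambda)\le1/100$. Suppose a simple path $P$ from $u$ to $v$ survives and has $\omega(P)\le-(1-\gamma)D$. Then
$$\ell(P)+(-\pi(u))+(\pi(v)+D)=\omega(P)+D\le\gamma D .$$
The three terms on the left are nonnegative, so each is at most $\gamma D$. Consequently
$$g(u)\le\Delta+\gamma D+D/10\le0.21D,\qquad g(v)\ge0.9\bigl((1-\gamma)D-\Delta\bigr)\ge0.8D,$$
and so $\tilde g(v)-\tilde g(u)\ge D/2$. On the other hand, summing along $P$ gives
$$\tilde g(v)-\tilde g(u)\le\Lambda(\gamma D+m^2D/N)<D/2 ,$$
a contradiction.

As there is no negative cycle, the least weight of a walk is attained by a simple path. Each round therefore multiplies $D$ by at most $1-\gamma$, and $O(\Lambda\log m)$ rounds suffice. In each round $e$ is deleted with conditional probability at most $\Lambda y_e$. □

We now allow negative cycles. In the next two statements we assume the following.

(∗) *The weights $w_e$ are integers with $w_e\ge-4$. The local distribution $x$ takes values in $\{-4n,\dots,0\}$. The vector $y$ is admissible for $w$ and vanishes on mandatory arcs.*

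Let $Z=\sum c_ey_e$, summed over the nonmandatory arcs. If $Z=0$, then $v\mapsto\mathrm Ex_v$ is a potential and nothing needs to be deleted. So assume $Z>0$. Give each vertex $v$ the measure $\mu(v)$, equal to $Z/n$ plus the contribution to $Z$ of the arcs leaving $v$. Then $\mu(V)=2Z$. Put
$$H=2\lceil\log_{8/7}(2n)+\log(4n)+1\rceil,\qquad L=\lceil\log(2n)\rceil,\qquad \sigma=\frac1{80L(2H+1)} .$$

**Definition 5** A set $U\subseteq V$ has *spread* $\Delta$ with *centre* $r\in V$ if $\Pr[|x_v-x_r|>\Delta]\le1/10$ for all $v\in U$.

**Lemma 6** *Under* (∗) *one can construct in polynomial time a binary tree of depth at most $H$ with the following properties. Its nodes are subsets of $V$, each with a specified spread $\Delta\le4n$ and centre, and its root is $V$. Each leaf $U$ has $|U|\le1$ or $\Delta<1$. Each internal node $U$ has $\Delta\ge1$, and its children are*
$$A=\{v\in U: g(v)\le\theta+\sigma\Delta\},\qquad B=\{v\in U: g(v)\ge\theta\} \tag{6}$$
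*for some $\theta$ and some $(\Delta/2,1)$-Lipschitz function $g$. The nodes at any one depth have total measure at most $6Z$.*

PROOF The root has spread $4n$. Consider a set $U$ with $|U|\ge2$ and spread $\Delta\ge1$. Write $d=d_{\Delta/2,1}$, $R=\Delta/80$ and $b=R/L$.

An open interval $I$ of length $b$ contains $H$ disjoint closed intervals of length $\sigma\Delta$. Given $g$, one of them, say $[\theta,\theta+\sigma\Delta]$, contains the values of at most a fraction $1/H$ of the measure of $U$. To *split $U$ by $g$ in $I$* is to use this $\theta$ in (6). It ensures
$$\mu(A)+\mu(B)\le(1+1/H)\,\mu(U). \tag{7}$$
Children inherit the spread and centre unless stated otherwise. The *out-ball* of $r$ is $\{v\in U:d(r,v)\le R\}$, and its *in-ball* is $\{v\in U:d(v,r)\le R\}$.

*Case 1: both balls of some $r\in U$ have measure greater than $\mu(U)/4$.* Split $U$ by $d(r,\cdot)$ in $(R,R+b)$. Then $\mu(B)\le\frac34\mu(U)$. Split $A$ further by $-d(\cdot,r)$ in $(-R-b,-R)$, obtaining $A'$ and $B'$. Then $\mu(A')\le\frac34\mu(U)$. Every $v\in B'$ has $d(r,v)\le2R$ and $d(v,r)\le2R$, whence
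$$\Pr[|x_v-x_r|>\Delta/2]\le\frac{4R}{\Delta/2}=\frac1{10}.$$
We give $B'$ the spread $\Delta/2$ and the centre $r$.

*Case 2: there is no such $r$.* We grow two initially empty sets $X,Y\subseteq U$. With
$$X^+=\{v\in U:d(X,v)\le b\},\qquad Y^-=\{v\in U:d(v,Y)\le b\},$$
we maintain $\mu(X^+)\le2\mu(X)$ and $\mu(Y^-)\le2\mu(Y)$.

While both sets have measure below $\mu(U)/8$, pick $r\in U\setminus(X\cup Y)$. Suppose its out-ball has measure at most $\mu(U)/4$, and let $S_j=\{v\in U:d(r,v)\le jb\}\setminus X$. Since $\mu(S_0)\ge Z/n$ and $\mu(S_L)\le2Z$, some $j<L$ has $\mu(S_{j+1})\le2\mu(S_j)$. Add $S_j$ to $X$. All new elements of $X^+$ lie in $S_{j+1}$, so the invariant is kept. If the out-ball is larger, then the in-ball has measure at most $\mu(U)/4$, and we enlarge $Y$ symmetrically.

If $X$ is the first to reach measure $\mu(U)/8$, then $\mu(X)\le\frac38\mu(U)$. Split $U$ by $d(X,\cdot)$ in $(0,b)$. We get $A\subseteq X^+$ and $B\subseteq U\setminus X$, so both have measure at most $\frac78\mu(U)$. If $Y$ is the first, split by $-d(\cdot,Y)$ in $(-b,0)$, with the same conclusion.

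Thus within two levels every branch either halves its spread or multiplies its measure by at most $7/8$. Nonempty sets have measure at least $Z/n$, so the depth is at most $H$. By (7), the total measure at any depth is at most $(1+1/H)^H\cdot2Z\le6Z$. In particular there are at most $6n$ nonempty nodes at each depth. □

**Proposition 7** *Under* (∗) *one can delete, in expected polynomial time, nonmandatory arcs of expected cost $O(\Lambda^3\log^5m)\,Z$ so that no negative cycle remains for the weights $w_e+1$.*

PROOF Put $\ell_e=(w_e)_++1$ and
$$w^{(q)}=w+\frac{H-q}{4H}\,\ell\qquad(0\le q\le H).$$
The vector $y$ is admissible for $\ell$ and for every $w^{(q)}$. We process the tree of lemma 6 from the leaves upwards. After a node $U$ of depth $q$ is processed, the remaining graph induced by $U$ will have no negative cycle for $w^{(q)}$.

At a leaf, delete all arcs inside $U$ with $w_e<0$. Since $x$ is integer valued, any $u,v\in U$ satisfy $\Pr[x_u=x_v]\ge4/5$. These arcs therefore have $y_e\ge4/5$, and they cost at most $\frac54\mu(U)$.

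Now let $U$ be an internal node of depth $q$ and spread $\Delta$, whose children $A,B$ have been processed. We proceed in two steps.

*Separating the children.* In the graph induced by $U$, cut along the function $g$ of (6), with lengths $\ell$ and $D=\Delta/2$. Since $D/N\le1\le\ell_e$, the function $\tilde g$ rises by at most $2\Lambda\ell_e$ on each remaining arc. From $A\setminus B$ to $B\setminus A$ it rises by at least $\sigma\Delta-\Delta/\rho\ge\sigma\Delta/2$. Hence
$$\ell(P)\ge\frac{\sigma\Delta}{4\Lambda}\quad\text{for each remaining walk $P$ in $U$ from $A\setminus B$ to $B\setminus A$.} \tag{8}$$

*Unrolling.* Form a graph $G'$ with $Q=2\lceil160H\Lambda/\sigma\rceil+6$ layers, which are alternately copies of $A$ and of $B$. Copy each remaining arc $(u,v)$ inside every layer that contains both ends. Also copy it from each layer containing $u$ to the next layer, if that contains $v$. Copies inherit $x_v$, $y_e$ and the weight $w^{(q+1)}_e$.

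A cycle of $G'$ stays in one layer, so it is nonnegative. Also $Q=O(\Lambda\log^3m)$, so $G'$ has fewer than $m^2$ vertices. Apply lemma 5 to $G'$, with a copy of the centre of $U$ as the extra point. Delete from $G$ every arc of which some copy was deleted.

We verify that $U$ now has the required property. Call a walk in $U$ *short* if its $\ell$-length, without its last arc, is below $40H\Delta$. Lift a short walk to $G'$ by starting in one of the first two layers and moving to the next layer only when the next vertex is missing from the current one. Each move into an $A$-layer arrives in $A\setminus B$, and each move into a $B$-layer arrives in $B\setminus A$. By (8), an $A$-layer is entered and then left at most $160H\Lambda/\sigma+1$ times. So $Q$ layers suffice, and every remaining short walk has $w^{(q+1)}$-weight at least $-10\Delta$.

Let $C$ be a remaining cycle in $U$. Traverse it $i$ times, ending a piece whenever the length of that piece reaches $40H\Delta$. All pieces are short. Each complete piece has $w^{(q)}$-weight at least $-10\Delta+40H\Delta/(4H)=0$, and the last piece has weight at least $-10\Delta$. Hence $i\,w^{(q)}(C)\ge-10\Delta$ for every $i$, which gives $w^{(q)}(C)\ge0$.

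Each arc has at most $2Q$ copies, so the expected cost at $U$ is $O(Q\Lambda^2\log m)\,\mu(U)$. Summing over the tree gives $O(\Lambda^3\log^5m)\,Z$. Mandatory arcs have $y_e=0$ and are never deleted.

At the root, every remaining cycle has $w(C)+\ell(C)/4\ge0$. Suppose one had $w(C)+|C|<0$. As $w_e\ge-4$, its positive weights would sum to less than $3|C|$. Then $\ell(C)<4|C|$, and so $w(C)+\ell(C)/4<0$, a contradiction. □

PROOF OF THEOREM 1 By proposition 2 it suffices to treat MIN NCD with $|w_e|\le W$. We may assume that $G$ has a negative cycle. Let $F^*$ be an optimal solution. Guess the largest cost $c^*$ in $F^*$ and make all more expensive arcs mandatory. We try every guess, discard those for which a linear program below is infeasible, and return the cheapest result.

The algorithm works in phases. It maintains $\delta>0$ and a function $\pi$ such that every remaining arc $e=(u,v)$ has
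$$w_e+\pi(u)-\pi(v)\ge-4\delta. \tag{9}$$
Initially $\pi=0$ and $\delta=W$. A phase uses the integer weights
$$\hat w_e=\lceil(w_e+\pi(u)-\pi(v))/\delta\rceil\ge-4 .$$
It minimizes $Z=\sum c_ey_e$ over local distributions $x$ with values in $\{-4n,\dots,0\}$ and vectors $y$, subject to
$$\Pr[x_v-x_u>\hat w_e]\le y_e,\qquad y_e=0\ \text{ for mandatory } e,\qquad 1/N\le y_e\le1\ \text{ otherwise.}$$
This is a linear program in $y$ and $O(n^6)$ probabilities.

Cycles that avoid $F^*$ are nonnegative for $w$, hence also for $\hat w$. The canonical $\hat w$-potential of the current graph without $F^*$ takes values in $\{-4n,\dots,0\}$. It gives a deterministic feasible solution when the guess is right. In that case $Z\le opt+mc^*/N\le2\,opt$.

Apply proposition 7 to $\hat w$, and let $\tau$ be the canonical potential for $\hat w+1$ on the remaining graph. Then
$$\delta\bigl(\tau(v)-\tau(u)\bigr)<w_e+\pi(u)-\pi(v)+2\delta ,$$
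so (9) holds for $\pi+\delta\tau$ and $\delta/2$.

After $O(\log(nW))$ phases we have $4\delta<1/n$. By (9) every remaining simple cycle then has weight greater than $-1$, hence nonnegative weight. The expected total cost is $O(\Lambda^3\log^5m\,\log(nW))\cdot opt$, which is the stated bound. □

## 5 Three special cases

In *length-bounded cut* we are given a directed or undirected graph with nonnegative integer lengths, vertices $s,t$ and a bound $L$. We delete edges, or vertices other than $s$ and $t$, of least cost so that no $s$–$t$ path of length at most $L$ remains.

In *depth reduction* we delete vertices of least cost from an acyclic digraph so that no path has more than $L$ vertices.

In the *deadline problem*, also known as the discrete time-cost tradeoff problem, each job of a precedence-constrained project has a list of integer durations with nonnegative costs. We seek the cheapest choice that lets the project finish by time $L$.

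**Corollary 8** *On feasible instances of size $m$, counting vertices, edges and listed durations, these three problems can be approximated in randomized polynomial time within $2^{O(\sqrt{\log m\log\log m})}\log(L+2)$. For depth reduction, and for length-bounded cut with unit lengths, the ratio on simple $n$-vertex graphs is $2^{O(\sqrt{\log n\log\log n})}$.*

PROOF Lengths and durations may be capped at $L+1$.

For directed length-bounded cut, use the lengths as weights and add a mandatory arc $(t,s)$ of weight $-(L+1)$. The negative simple cycles correspond to the forbidden paths. Replacing an undirected edge by two arcs loses a factor 2. For vertex deletion, split each vertex into an arc of weight zero and make the original arcs mandatory.

For depth reduction, give each vertex variables $x_v,x'_v$, constrained to $[0,L]$, and the optional relation $x'_v-x_v\ge1$. Each arc $(u,v)$ gives the mandatory relation $x_v\ge x'_u$. No path with $L+1$ vertices can satisfy all its optional relations. Conversely, take a valid deletion set. Put $(x_v,x'_v)=(L,0)$ on deleted vertices. On the others let $x'_v=x_v+1$ be the largest number of vertices on a remaining path ending in $v$.

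For the deadline problem, let $x_v,x'_v\in[0,L]$ be start and finish times, with the same mandatory precedence relations. After dominated choices are discarded, a job has durations $t_1<\dots<t_r$ with costs $c_1>\dots>c_r$. Make $x'_v-x_v\ge t_1$ mandatory, and give $x'_v-x_v\ge t_{i+1}$ the cost $c_i-c_{i+1}$. If $t_j$ is the longest duration that fits, the violated relations cost $c_j-c_r$. Adding back the nonnegative constants $c_r$ does not worsen the ratio.

For the last assertion we may assume $L\le n$. □

In all three problems the bound $L$ is met exactly.

## 6 Three variables per relation

Arora et al. [2] proved that, for every $\varepsilon>0$, the least number of unsatisfied equations in a rational system of encoding length $S$ cannot be approximated within $2^{\log^{1-\varepsilon}S}$ in polynomial time, unless NP has quasi-polynomial time algorithms. A routine transformation carries this over to short relations.

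**Observation 9** *Under the same assumption,* MIN ULR *cannot be approximated within $2^{\log^{1-\varepsilon}m}$ for any $\varepsilon>0$, even for equations with at most three variables, coefficients in $\{-1,0,1\}$ and right hand sides in $\{0,1\}$.*

PROOF Clear denominators and introduce a variable fixed to 1. Using binary expansions, compute each residual $\mathbf a\mathbf x-b$ by polynomially many auxiliary equations of the forms $z=z'$ and $z=z'\pm z''$. Replace the original equation by one saying that its residual is zero. Repeat each auxiliary equation, and the one fixing the constant, $p+1$ times. The optimum is unchanged and the size grows polynomially. □

The same holds for randomized algorithms unless NP has randomized quasi-polynomial time algorithms. Under that assumption, theorem 1 separates two variables per relation from three.

## 7 Conclusions

Table 1 compares the new ratios with the earlier polynomial time guarantees known to us.

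| Problem | Earlier ratio | New ratio |
|---|---|---|
| MIN ULR$_2$ | $O(n)$ [1] | $\alpha(m)\log W$ |
| Length-bounded edge cut, unit lengths | $O(n^{2/3})$ [3] | $\alpha(n)$ |
| Depth reduction | $O(L)$, see [19] | $\alpha(n)$ |
| Deadline problem | half the depth [7] | $\alpha(m)\log(L+2)$ |

Table 1: Here $\alpha(m)=2^{O(\sqrt{\log m\log\log m})}$. The new algorithms are randomized.

Three questions remain open. Each level of the recursion in theorem 4 loses a polylogarithmic factor, and we do not know whether a polylogarithmic ratio is possible overall. The factor $\log W$ comes only from the number of scaling phases, and it may be removable. Finally, our proof uses the invariance of difference constraints under translation. Does a similar ratio hold in polynomial time for two variables per relation with arbitrary coefficients?
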